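# Minimax and Asymptotically Optimal Exploration for Multi-armed Bandits with Side Observations in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** An agent repeatedly picks one of $M$ actions for each of $N$ users in a social network, and each choice also yields a sample of that action for the user's neighbors. Buccapatnam, Eryilmaz and Shroff gave a policy that is asymptotically order-optimal for actions that are suboptimal for every user, provided a lower bound on the gaps is known. We give one policy, using neither the gaps nor the horizon, with two guarantees. 1) For every instance and every action, it attains the exact optimal coefficient of $\log T$. 2) For every network and every horizon, its worst-case regret is within a factor $O(\sqrt{\log M})$ of the minimax regret, with no loss depending on $N$ or $T$. The second guarantee rests on a characterization of the minimax regret by a convex exploration program. At long horizons this reduces to an explicit network parameter, which the domination and independence numbers do not determine.

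## I. Introduction

A recommender operating in a social network can learn about many people from a single recommendation. When it shows an item to one user, it can also ask her friends about that item. Buccapatnam, Eryilmaz and Shroff [1] modeled this as $N$ parallel $M$-armed bandits coupled by side observations.

Their $\epsilon$-greedy-LP policy explores according to a fractional dominating set. For an action that is suboptimal for all users, its regret matches their asymptotic lower bound up to a gap-dependent factor. They left open the design of an adaptive policy for users with different preferences. Their analysis also leaves open how much the network helps at a given horizon. This second question matters because a well-connected user can try only one action per round, however many neighbors depend on her.

We address both questions. Our contributions are the following.

- We define a quantity $\Phi_T$ through a convex program. For every network and horizon, the minimax regret lies between constant multiples of $N+T\Phi_T$ and $N+T\Phi_T\sqrt{\log M}$. Both ends are attained by some networks.
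- We show that $T\Phi_T$ is of order $\Psi\sqrt T$ for $T\ge N^3M$, where $\Psi$ is an explicit network parameter. We describe $\Psi$ combinatorially for bounded $M$ and for $M\ge N$.
- We construct a policy that achieves this finite-time bound together with the exact asymptotic constant for every action. It allows arbitrary reward distributions on $[0,1]$ and ties among optimal actions.

Section II sets up the model and Section III reviews earlier work. Section IV contains the bounds and policies, Section V evaluates them on specific networks, and Section VI lists open questions.

## II. Model

The users $\mathcal N=\{1,\dots,N\}$ are the nodes of a known undirected graph $G$. The neighborhood $\mathcal N_i$ of user $i$ includes $i$. The actions are $\mathcal M=\{1,\dots,M\}$, with $M\ge2$. An instance $F$ assigns to each pair $(i,a)$ a distribution $F_{ia}$ on $[0,1]$ with mean $\mu_{ia}$. Put $\mu_i^*=\max_a\mu_{ia}$, $\Delta_{ia}=\mu_i^*-\mu_{ia}$ and $\mathcal U_a=\{i:\Delta_{ia}>0\}$.

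In each round, a policy plays one action for every user. Playing $a$ for user $j$ produces a fresh independent sample from $F_{ia}$ for each $i\in\mathcal N_j$. Only the sample with $i=j$ counts as reward. If $T_{ja}$ is the number of such plays in $T$ rounds, the pair $(i,a)$ is sampled $S_{ia}=\sum_{j\in\mathcal N_i}T_{ja}$ times, as in [1].

**Definition 1 (Regret).** The regret due to action $a$ is $R_{F,a}(T)=\sum_i\Delta_{ia}\mathbb E[T_{ia}]$, and $R_F(T)=\sum_aR_{F,a}(T)$. The minimax regret $R^*(T)$ is the infimum over policies of $\sup_FR_F(T)$.

**Definition 2 (Uniformly good policies).** Let $\mathcal F$ be a known family of distributions on $[0,1]$. A policy is uniformly good if $R_F(T)=o(T^b)$ for all $b>0$ and all instances with entries in $\mathcal F$.

Let $\mathcal X$ be the set of nonnegative $N\times M$ matrices with row sums at most one. For a nonnegative matrix $x$ and a real $s>0$, put
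$$y_{ia}(x)=\sum_{j\in\mathcal N_i}x_{ja},\qquad \sigma^s_{ia}(x)=\big(1+s\,y_{ia}(x)\big)^{-1/2}.$$
Thus $\sigma^s_{ia}(x)$ is the scale of the estimation error after exploring at rates $x$ for $s$ rounds.

**Definition 3 (Exploration program).** For $D\in[0,\infty]^{N\times M}$, let
$$V_s(D)=\min_{x\in\mathcal X}\Big\{\langle D,x\rangle+\sum_i\max_a\big(\sigma^s_{ia}(x)-D_{ia}\big)_+\Big\},\qquad \Phi_s=\max_{D\in[0,1]^{N\times M}}V_s(D).$$
An entry $D_{ia}=\infty$ forces $x_{ia}=0$ and contributes to neither term.

When $D$ is a matrix of gaps, the first term is the cost of exploring. The second charges each user for her largest unresolved error.

**Definition 4 (Network parameters).** Let $\alpha$ be the independence number of $G$, and let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its independent sets. With $0/0=0$, define
$$\Psi=\max_{p\in\mathcal X}\sum_{i,a}\frac{p_{ia}}{\sqrt{y_{ia}(p)}},\qquad \psi=\max_{S\subseteq\mathcal N}\sum_{i\in S}\frac1{\sqrt{|\mathcal N_i\cap S|}},\qquad \beta=\max_{q\in\mathrm{STAB}(G)}\sum_i\sqrt{q_i}.$$

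The letter $C$ denotes universal constants that may change between occurrences, and $\asymp$ denotes equality up to universal factors.

## III. Related Work

Logarithmic lower bounds originate with Lai and Robbins [2] and, for structured problems, Graves and Lai [3]. The LP approach of [1] was developed further in [4] for one action per round. Exact asymptotic constants are attained under regularity conditions in [3], [5] and [6], and for a linear contextual version of the multi-user model in [7]. We therefore do not claim the asymptotic constant itself as new. Our contributions are the finite-time characterization and a policy achieving both guarantees.

Mannor and Shamir [8] introduced feedback graphs with one action per round. In that model, Kocák and Carpentier [9] determine the minimax regret at all horizons up to polylogarithmic factors. Their max-min program is the closest precedent for $\Phi_T$. Wu, György and Szepesvári [10] give separate policies for the asymptotic and minimax criteria and ask for one meeting both. Marinov, Mohri and Zimmert [11] show that finite-time and asymptotic complexity can differ. Without side observations, both criteria are met in [12] and [13].

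The best earlier worst-case rate we know of that bears on our problem is Wen's [14], for adversarial semi-bandits with graph feedback. In our notation it reads $N\sqrt T+\sqrt{\alpha NMT}$, up to logarithms. Its matching lower bound concerns unconstrained selections, long horizons and at most one observation per arm per round. Our bound is always $O(N+\sqrt{\alpha NMT\log M})$, and Section V shows that it can be polynomially smaller than each of Wen's two terms.

We borrow three algorithmic ideas. Cost-aware experimental design appears in [15]. Re-estimating gaps in epochs, with errors that contract, appears in [16] and [17]. Estimating an instance and then testing the estimate before exploiting it follows [3], [6] and [18].

## IV. Main Results

Write $m(H)$ for the mean of a distribution $H$. For $i\in\mathcal U_a$, let
$$K_{ia}=\inf\{\mathrm{KL}(F_{ia}\|H):H\in\mathcal F,\ m(H)\ge\mu_i^*\}.$$
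Pinsker's inequality gives $K_{ia}\ge2\Delta_{ia}^2$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

**Assumption 1.** The family $\mathcal F$ is weakly closed. For every instance in $\mathcal F$, each $K_{ia}$ is unchanged if $m(H)\ge\mu_i^*$ is replaced by $m(H)>\mu_i^*$.

This holds for the Bernoulli family and for the family of all distributions on $[0,1]$. If $\mu_i^*<1$, mix $H$ with a small mass at $1$. If $\mu_i^*=1$, both infima are infinite.

For each action, define
$$c_a^*=\min\Big\{\sum_j\Delta_{ja}w_j:\ w\ge0,\ \sum_{j\in\mathcal N_i}w_j\ge\frac1{K_{ia}}\ \ \forall i\in\mathcal U_a\Big\}.\tag{1}$$

**Theorem 1.** For every network $G$, every $M\ge2$ and every $T\ge1$,
$$\max\Big\{\frac N2,\frac{T\Phi_T}{240}\Big\}\le R^*(T)\le C\big(N+T\Phi_T\sqrt{\log M}\big).\tag{2}$$
Moreover, $T\Phi_T\asymp\Psi\sqrt T$ when $T\ge N^3M$. Under Assumption 1, Algorithm 2, whose only inputs are $G$, $M$ and $\mathcal F$, satisfies the following on every instance in $\mathcal F$:

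1. $R_F(T)\le C(N+T\Phi_T\sqrt{\log M})$ for all $T$.
2. $R_{F,a}(T)/\log T\to c_a^*$ for every action $a$, and no uniformly good policy has a smaller limit inferior.
3. $R_{F,a}(T)$ is bounded if every user in $\mathcal U_a$ has a neighbor outside $\mathcal U_a$.

For comparison, Proposition 3 of [1] has coefficient $(c/d^2)\max_i\Delta_{ia}\sum_{i\in\mathcal U_a}z_i^*$. There $c>2$, $d$ is a known lower bound on the positive gaps, and $z^*$ is a minimum fractional dominating set. Since $z^*/(2d^2)$ is feasible in (1), $c_a^*$ is never larger. The difference can be substantial. On a perfect matching with two actions and partners who prefer opposite ones, $\epsilon$-greedy-LP has regret of order $N\log T$, whereas ours is bounded.

The theorem follows from Propositions 1–6. We begin with the lower bounds and then construct the policy in two stages.

### A. Lower Bounds

We use the divergence decomposition [19, Ch. 15]: the KL divergence between the laws of the history under $F$ and $F'$ is $\sum_{i,a}\mathbb E_F[S_{ia}]\,\mathrm{KL}(F_{ia}\|F'_{ia})$. The first proposition is the standard argument of [2] and [3].

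**Proposition 1.** Under Assumption 1, every uniformly good policy satisfies $\liminf_T R_{F,a}(T)/\log T\ge c_a^*$.

*Proof:* Fix $i\in\mathcal U_a$. Obtain $F'$ by replacing $F_{ia}$ with some $H\in\mathcal F$ of finite divergence and with $m(H)>\mu_i^*$. If there is none, the constraint for $i$ in (1) is vacuous. The Bretagnolle–Huber inequality [19, Ch. 14] gives
$$\mathbb P_F(T_{ia}>T/2)+\mathbb P_{F'}(T_{ia}\le T/2)\ge\tfrac12\exp\big(-\mathbb E_F[S_{ia}]\,\mathrm{KL}(F_{ia}\|H)\big).$$
By Markov's inequality, the left side is $o(T^{b-1})$ for every $b>0$. Optimizing over $H$ yields $\liminf\mathbb E_F[S_{ia}]/\log T\ge1/K_{ia}$. Hence, for each $\varepsilon\in(0,1)$, the vector $w_j=\mathbb E_F[T_{ja}]/((1-\varepsilon)\log T)$ is eventually feasible in (1). ∎

For the finite-time bound, introduce
$$\Lambda_s(D,x,p)=\langle D,x-p\rangle+\langle p,\sigma^s(x)\rangle.$$
For finite $D$, we have $V_s(D)=\min_{x\in\mathcal X}\max_{p\in\mathcal X}\Lambda_s$. The function $\Lambda_s$ is convex in $x$ and affine in each of $p$ and $D$. Applying the minimax theorem first to $(x,p)$ and then to $(x,D)$ gives
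$$\Phi_s=\max_{p\in\mathcal X}\min_{x\in\mathcal X}\sum_{i,a}\Big[(x_{ia}-p_{ia})_++p_{ia}\sigma^s_{ia}(x)\Big].\tag{3}$$
For $\lambda\ge1$, we have $\sigma^{s/\lambda^2}\le\lambda\sigma^s$. Thus $V_{s/\lambda^2}(D)\le\lambda V_s(D/\lambda)$, and
$$\Phi_{s/\lambda^2}\le\lambda\Phi_s.\tag{4}$$

**Proposition 2.** For every policy and every $T\ge1$, some Bernoulli instance has regret at least $\max\{N/2,\,T\Phi_T/240\}$.

*Proof:* Give each user one uniformly random action with reward $1$, and let all other rewards be $0$. The first round then costs at least $N/2$ on average. We turn to the second bound.

*A saddle point.* Choose $D$ attaining $\Phi_T$ and a saddle point $(x^*,p)$ of $\Lambda_T(D,\cdot,\cdot)$. Put $\delta=\sigma^T(x^*)$ and $P=\langle p,\delta\rangle$. Since $p$ is a best response to $x^*$, we have $\delta_{ia}\ge D_{ia}$ whenever $p_{ia}>0$.

By first-order optimality, the linearization of $\Lambda_T(D,\cdot,p)$ at $x^*$ is at least $\Phi_T$ on $\mathcal X$. The tangent to $u^{-1/2}$ at $u=\delta_{ia}^{-2}$ is $\frac32\delta_{ia}-\frac12\delta_{ia}^3u$. Dropping nonpositive terms from the linearization gives
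$$\Phi_T+\frac T2\sum_{i,a}p_{ia}\delta_{ia}^3\,y_{ia}(x)\le\langle D,x\rangle+\frac32P\qquad(x\in\mathcal X).\tag{5}$$
Taking $x=0$ shows that $P\ge\frac23\Phi_T$.

*The prior.* Choose an action $b$ with $\sum_ip_{ib}\delta_{ib}\le P/2$. Independently for each user, let $\theta_i=a$ with probability $p_{ia}/2$ for $a\ne b$, and let $\theta_i=b$ otherwise. Then $\mathbb P(\theta_i=b)\ge1/2$. Put $\Gamma_{ia}=\max\{D_{ia},\delta_{ia}\}\le1$, which equals $\delta_{ia}$ on the support of $p$. Set $\mu_{ib}=1/2$ and, for $a\ne b$,
$$\mu_{ia}=\begin{cases}1/2+\Gamma_{ia}/20,&\theta_i=a,\\ 1/2-\Gamma_{ia}/20,&\theta_i\ne a.\end{cases}$$

Write the regret averaged over this prior as $T\rho/20$. Let $\bar x_{ia}=\mathbb E[T_{ia}]/T$ for $a\ne b$, and let $\bar x_{ib}=0$. A play of $a\ne b$ for user $i$ costs at least $\Gamma_{ia}/20$ unless $\theta_i=a$. Therefore
$$\langle D,\bar x\rangle\le\langle\Gamma,\bar x\rangle\le\rho+P/2.\tag{6}$$

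*Information.* Let $\mathbb P_{i,a}$ be the law of the history given $\theta_i=a$. Fix $a\ne b$ with $p_{ia}>0$. The divergence between Bernoulli laws with means $\frac12-u$ and $\frac12+u$ is at most $10u^2$ for $u\le1/20$. Convexity of KL in the remaining coordinates of $\theta$, followed by the divergence decomposition, gives
$$I_{ia}:=\mathrm{KL}(\mathbb P_{i,b}\|\mathbb P_{i,a})\le\frac{\delta_{ia}^2}{40}\,\mathbb E_{i,b}[S_{ia}]\le\frac{T\delta_{ia}^2\,y_{ia}(\bar x)}{20}.$$
By Pinsker's inequality,
$$\frac{\mathbb E_{i,a}[T_{ia}]-\mathbb E_{i,b}[T_{ia}]}T\le\sqrt{I_{ia}/2}\le\frac14+\frac{I_{ia}}2.$$

*Regret.* When $\theta_i=a$, each round in which user $i$ does not play $a$ costs at least $\delta_{ia}/20$. When $\theta_i=b$, each play of $a$ costs that amount, and this case has probability at least $p_{ia}/2$. Summing over the support of $p$ and using (5) and (6),
$$\begin{aligned}\rho&\ge\sum_{i,\,a\ne b}\frac{p_{ia}\delta_{ia}}2\Big(1-\frac{\mathbb E_{i,a}[T_{ia}]-\mathbb E_{i,b}[T_{ia}]}T\Big)\\ &\ge\frac{3P}{16}-\frac T{80}\sum_{i,a}p_{ia}\delta_{ia}^3\,y_{ia}(\bar x)\ \ge\ \frac{3P}{16}-\frac{\rho+2P}{40}.\end{aligned}$$
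Thus $\rho\ge P/8\ge\Phi_T/12$. ∎

The next two propositions express this bound in terms of the network. Taking $p_{ia}=1/M$ in Definition 4 shows that $\Psi\ge\sqrt{NM}$.

**Proposition 3.** For all $s>0$ and $D\in[0,\infty]^{N\times M}$, we have $V_s(D)\le\Psi/\sqrt s$. If $T\ge N^3M$, then $\Phi_T\ge\Psi/(5\sqrt T)$.

*Proof:* Restrict $\mathcal X$ to matrices that vanish where $D$ is infinite. By Kakutani's theorem, the correspondence $x\mapsto\arg\max_p\langle p,\sigma^s(x)-D\rangle$ has a fixed point. At that point the objective of $V_s(D)$ equals $\langle x,\sigma^s(x)\rangle$, which is at most $\Psi/\sqrt s$.

For the second claim, take a maximizer defining $\Psi$ and set to zero its entries below $\eta=1/(4NM)$. The deleted terms total at most $NM\sqrt\eta\le\Psi/2$, and the other terms can only increase. Call the resulting matrix $p$, and put
$$D_{ja}=\frac T2\sum_{i\in\mathcal N_j}p_{ia}\,\sigma^T_{ia}(p)^3.$$
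On the support of $p$ we have $y_{ia}(p)\ge p_{ia}\ge\eta$. Hence $D_{ja}\le N/(2\sqrt{T\eta})\le1$.

The convex function $\Lambda_T(D,\cdot,p)$ has zero gradient at $x=p$, so $V_T(D)\ge\langle p,\sigma^T(p)\rangle$. On the support of $p$ we also have $1+Ty_{ia}(p)\le5Ty_{ia}(p)$. It follows that $\Phi_T\ge\Psi/(2\sqrt{5T})$. ∎

**Proposition 4.** Every network satisfies
$$\sqrt M\,\psi\le\Psi\le3M\psi,\qquad \Psi\le\sqrt M\,\beta\le\sqrt{\alpha NM}.$$
If $M\ge N$, then also $\Psi\ge\sqrt{M/6}\,\beta$.

*Proof:* Fix $p\in\mathcal X$ and write $y=y(p)$. We use the classical Caro–Wei random-order argument. For a fixed action $a$, give each user with $p_{ia}>0$ an independent exponential clock of rate $p_{ia}$. The users who ring first in their neighborhoods form an independent set, containing $i$ with probability $p_{ia}/y_{ia}$. Hence $(p_{ia}/y_{ia})_i\in\mathrm{STAB}(G)$.

Let $q$ be the average of these $M$ vectors. Cauchy–Schwarz gives $\sum_ap_{ia}/\sqrt{y_{ia}}\le\sqrt{Mq_i}$, so $\Psi\le\sqrt M\beta$. It also gives $\beta\le\sqrt{\alpha N}$.

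Taking $p_{ia}=1/M$ for $i\in S$, and zero otherwise, proves $\Psi\ge\sqrt M\psi$. For the upper bound, fix $p$ and $a$. The terms with $y_{ia}\le1$ total at most $\sum_ip_{ia}/y_{ia}\le\alpha\le\psi$. Now put each $i$ into $S$ independently with probability $p_{ia}$. Jensen's inequality gives $\psi\ge\sum_ip_{ia}/\sqrt{1+y_{ia}}$, so the remaining terms total at most $\sqrt2\psi$. Summing over $a$ proves $\Psi\le3M\psi$.

Finally, let $M\ge N$ and let $q$ attain $\beta$. Independently for each action, draw an independent set with marginals $(q_i+1/N)/2$. The number $k_i$ of these sets containing $i$ is binomial, with mean $\nu_i\ge\max\{1,Mq_i\}/2$. Let row $i$ of $p$ be uniform on the corresponding actions, or zero if there are none. This $p$ has value $\sum_i\sqrt{k_i}$. Hölder's inequality gives
$$\mathbb E\sqrt{k_i}\ge\frac{\nu_i^{3/2}}{(\mathbb Ek_i^2)^{1/2}}\ge\frac{\nu_i}{\sqrt{1+\nu_i}}\ge\sqrt{Mq_i/6}.$$
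Summing over $i$ completes the proof. ∎

### B. The $\epsilon$-greedy-CP Policy

Our first policy replaces the static LP of [1] by the convex program (CP) of Definition 3, evaluated at estimated gaps. It mixes the solutions for several rescalings of those gaps. This mixture controls large estimation errors in expectation, so no union bound over users or rounds is needed. For later use, the policy accepts a list $A_i$ of permitted actions for each user.

**Algorithm 1: $\epsilon$-greedy-CP**

*Input:* nonempty lists $A_i\subseteq\mathcal M$. Set $B=4+\log(2M)$ and $\hat\mu=0$. For epochs $m=0,1,\dots$:

1. Put $s_m=2^m/B$. Put $\hat\Delta_{ia}=\max_{b\in A_i}\hat\mu_{ib}-\hat\mu_{ia}$ for $a\in A_i$, and $\hat\Delta_{ia}=\infty$ otherwise.
2. Let $x^{(h)}$ solve $V_{s_m}(16^{-h}\hat\Delta)$, and put $x=\sum_{h\ge1}64^{-h}x^{(h)}$.
3. Play $2^m$ rounds, randomizing independently across users and rounds. User $i$ explores action $a$ with probability $x_{ia}$. With the remaining probability she plays a fixed action with $\hat\Delta_{ia}=0$.
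4. Replace each $\hat\mu_{ia}$ by the average of this epoch's samples of $(i,a)$, or by $0$ if there are none.

The mixture can be sampled by drawing $h$ first. Only the programs whose indices are drawn then need to be solved.

**Proposition 5.** With full lists, Algorithm 1 satisfies
$$R_F(T)\le C\big(N+T\Phi_T\sqrt{\log M}\big)$$
for all $F$ and $T$. With any lists containing an optimal action for every user, it satisfies
$$R_F(T)\le C\big(N+\Psi\sqrt{T\log M}\big).$$

*Proof:* Put $v_m=\Phi_{s_m}$ in the first case and $v_m=\Psi/\sqrt{s_m}$ in the second. By Definition 3 and Proposition 3, every program in epoch $m$ has value at most $v_m$. Below, maxima over $a$ range over $A_i$.

*The mixture.* Write $\sigma=\sigma^{s_m}(x)$. Since $\langle\hat\Delta,x^{(h)}\rangle\le16^hv_m$,
$$\langle\hat\Delta,x\rangle\le v_m/3.\tag{7}$$
Since $x\ge64^{-h}x^{(h)}$, we have $\sigma\le8^h\sigma^{s_m}(x^{(h)})$. Therefore, for every $h\ge1$,
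$$\sum_i\max_a\big(2^h\sigma_{ia}-\hat\Delta_{ia}\big)_+\le16^h\sum_i\max_a\big(\sigma_{ia}^{s_m}(x^{(h)})-16^{-h}\hat\Delta_{ia}\big)_+\le16^hv_m.\tag{8}$$

*Regret within an epoch.* At the start of epoch $m$, define
$$r_i=\max_a\big(|\hat\mu_{ia}-\mu_{ia}|-\Delta_{ia}/2\big)_+,\qquad \rho_m=\mathbb E\sum_ir_i.$$
Because $A_i$ contains an optimal action, $|\max_a\hat\mu_{ia}-\mu_i^*|\le r_i$. Consequently, for $a\in A_i$,
$$\Delta_{ia}\le2\hat\Delta_{ia}+4r_i,\qquad\hat\Delta_{ia}\le\tfrac32\Delta_{ia}+2r_i.\tag{9}$$
By (7) and (9), each round of the epoch has expected regret at most $v_m+4\rho_m$.

*Contraction.* Let $e_{ia}$ be the absolute error of the new estimate, and let $r_i'$ be the new value of $r_i$. The second inequality of (9) gives $\hat\Delta_{ia}/8\le\Delta_{ia}/2+r_i/4$. Hence
$$r_i'\le\frac{r_i}4+\frac18\max_a\big(8e_{ia}-\hat\Delta_{ia}\big)_+.\tag{10}$$

Condition on the history before the epoch. The number $n$ of new samples of $(i,a)$ is a sum of independent Bernoulli variables. It has mean at least $2^my_{ia}(x)$ and is independent of the sample values. For $0<u\le1$, Hoeffding's inequality gives
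$$\mathbb P(e_{ia}>u)\le2\,\mathbb Ee^{-2nu^2}\le2\exp\big(-(1-e^{-2u^2})\,\mathbb En\big)\le2\exp\big(-Bs_my_{ia}(x)u^2/2\big).$$

Take $u=2^h\sigma_{ia}/8$ with $h\ge4$. If $u\ge1$, the probability is zero. Otherwise $\sigma_{ia}<1/2$, so $s_my_{ia}(x)\sigma_{ia}^2=1-\sigma_{ia}^2\ge1/2$. The probability is then at most $2\exp(-B4^{h-4})$.

Let $h_i$ be the least $h\ge4$ such that $8e_{ia}\le2^h\sigma_{ia}$ for all $a\in A_i$. A union bound over actions gives $\mathbb P(h_i>h)\le\exp(-4^{h-3})$ for $h\ge4$. This bound is the same for all users, so (8) yields
$$\mathbb E\sum_i\max_a\big(8e_{ia}-\hat\Delta_{ia}\big)_+\le v_m\Big(16^4+\sum_{h\ge5}16^he^{-4^{h-4}}\Big)\le Cv_m.$$
Together with (10), this proves $\rho_{m+1}\le\rho_m/4+Cv_m$. Also, $\rho_0\le N$.

*Summation.* Multiplying the recursion by $2^{m+1}$ gives $2^{m+1}\rho_{m+1}\le\frac12\,2^m\rho_m+C2^mv_m$. The epochs begun by time $T$ are those with $2^m\le T$. Summing over them,
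$$R_F(T)\le\sum_{2^m\le T}2^m(v_m+4\rho_m)\le C\Big(N+\sum_{2^m\le T}2^mv_m\Big).$$
In the first case, (4) gives $v_m\le\Phi_T\sqrt{BT/2^m}$. In the second, $v_m=\Psi\sqrt{B/2^m}$. Both claims follow by summing a geometric series. ∎

Propositions 2 and 5 prove (2).

### C. The Screened $\epsilon$-greedy-CP Policy

We now interrupt Algorithm 1 at widely spaced times to shorten its lists. These interruptions are negligible in the worst case. On a fixed instance, they eventually remove all suboptimal actions at the cost prescribed by (1).

Let $W$ be the Wasserstein distance on $[0,1]$, that is, the $L^1$ distance between distribution functions. It is convex in each argument, metrizes weak convergence, and bounds the difference of means. Define
$$\mathcal K(Q_0,\eta,u)=\inf\{\mathrm{KL}(Q\|H):W(Q,Q_0)\le\eta,\ H\in\mathcal F,\ m(H)\ge u\}.$$

We need two facts about the empirical law $\hat H$ of $n$ independent samples from $H$. For any fixed $Q_0$,
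$$\mathbb P\big(W(\hat H,H)>\eta\big)\le2e^{-2n\eta^2},\tag{11}$$
$$\mathbb P\big(W(\hat H,Q_0)\le\eta\big)\le\exp\Big(-n\inf_{Q:\,W(Q,Q_0)\le\eta}\mathrm{KL}(Q\|H)\Big).\tag{12}$$
The first follows from the Dvoretzky–Kiefer–Wolfowitz inequality [20]. The second is Csiszár's bound [21]. To verify it, condition the sample on the event in (12). All marginals then equal the conditional mean $Q$ of $\hat H$, which lies in the ball by convexity. The divergence of the conditioned law from $H^{\otimes n}$ is minus the log-probability of the event, and it is at least $n\,\mathrm{KL}(Q\|H)$.

**Algorithm 2: Screened $\epsilon$-greedy-CP**

Put $\tau_k=\lceil e^{k^2}\rceil$, and let $k_0$ be the least positive integer with $\tau_{k_0}\ge(NM)^3$. Run Algorithm 1 with full lists for $\tau_{k_0}$ rounds. Then perform blocks $k=k_0+1,k_0+2,\dots$, with
$$n=\lceil\sqrt k\rceil,\qquad\eta=k^{-1/8},\qquad\ell=2k+1.$$
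In each of Steps 1–3, the plays are scheduled in advance and empirical laws use only that step's samples. A user who finishes early plays an action from her current list.

1. *Estimate.* User $j$ plays action $a$ exactly $n$ times if $a\in A_j$ or if $a\notin\bigcup_{i\in\mathcal N_j}A_i$. Every pair thus receives at least $n$ samples. Form $\hat F_{ia}$ from the first $n$, with corresponding means $\hat\mu_{ia}$, maxima $\hat\mu_i^*$, gaps $\hat\Delta_{ia}$ and empirically best actions $\hat a_i$. Put
$$\kappa_{ia}=\mathcal K(\hat F_{ia},2\eta,\hat\mu_i^*-3\eta).$$
Call $(i,a)$ *suspect* if $a\ne\hat a_i$ and $\kappa_{ia}\ge1/k$.

2. *Test.* For each suspect pair, put $n_{ia}=\max\{n,\lceil\ell/\kappa_{ia}\rceil\}\le k\ell$. Solve
$$\min_{w\in[0,k\ell]^{N\times M}}\ \sum_{(j,a)\text{ suspect}}\hat\Delta_{ja}w_{ja}\quad\text{subject to } y_{ia}(w)\ge n_{ia}\text{ for all suspect }(i,a).\tag{13}$$
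User $j$ plays each $a$ exactly $\lceil w_{ja}\rceil$ times, and plays $\hat a_j$ a further $k\ell$ times. *Flag* a suspect pair $(i,a)$ if both of the following hold:
   - The empirical law of its first $n_{ia}$ samples is within $2\eta$ of $\hat F_{ia}$.
   - The first $k\ell$ samples of $(i,\hat a_i)$ have mean at least $\hat\mu_i^*-2\eta$.

3. *Prune.* Starting from $\mathcal M$, discard for user $i$ each action flagged in every block $r$ with $\sqrt k\le r\le k$. Indices $r\le k_0$ carry no flags, and $\hat a_i$ always remains. Play each remaining action $k^3$ times. Let $A_i$ consist of those whose average reward is within $2/\sqrt k$ of the largest.

4. *Run.* Restart Algorithm 1 with these lists for $\tau_k$ rounds.

**Proposition 6.** Under Assumption 1, Algorithm 2 satisfies statements 1–3 of Theorem 1.

*Proof:* *Reliability of the lists.* Let $a$ be optimal for user $i$. Condition on the history through Step 1 of block $k$, and suppose $(i,a)$ is suspect. There are two cases.

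- If $\mu_i^*\ge\hat\mu_i^*-3\eta$, then (12) bounds the probability of the first flagging condition by $e^{-n_{ia}\kappa_{ia}}\le e^{-\ell}$.
- Otherwise $\mu_{i\hat a_i}<\hat\mu_i^*-3\eta$. Hoeffding's inequality bounds the probability of the second condition by $e^{-2k\ell\eta^2}\le e^{-\ell}$.

We multiply these conditional bounds over blocks. Since
$$\sum_{r=\lceil\sqrt k\rceil}^k(2r+1)=(k+1)^2-\lceil\sqrt k\rceil^2\ge k^2+k/2-2,$$
an optimal pair is discarded with probability at most $e^{2-k^2-k/2}$. Each average in Step 3 is within $1/\sqrt k$ of its mean, except with probability at most $2e^{-2k^2}$.

Let $\mathcal E_k$ be the event that the new lists contain all optimal actions and no action with gap above $4/\sqrt k$. The preceding bounds show that
$$\mathbb P(\mathcal E_k^c)\le10NM\,e^{-k^2-k/2}.\tag{14}$$
Consequently, the expected regret of Step 4 on the events $\mathcal E_k^c$, summed over all blocks, is at most
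$$\sum_kN\tau_k\,\mathbb P(\mathcal E_k^c)\le CN^2M.\tag{15}$$

*Statement 1.* For $T\le\tau_{k_0}$, apply Proposition 5. Otherwise $T\ge(NM)^3$. Let $\bar k$ be the largest $k$ with $\tau_{k-1}<T$. Then $\bar k\le1+\sqrt{\log T}$, and no later block has begun by time $T$.

Steps 1–3 of block $k$ last at most $CMk^3$ rounds. On $\mathcal E_k$, the second bound of Proposition 5 applies to the first $\min\{\tau_k,T\}$ rounds of Step 4. It also applies to the initial run. Since $\sum_{k\le\bar k}\sqrt{\min\{\tau_k,T\}}\le C\sqrt T$, we obtain
$$R_F(T)\le C\big(NM\bar k^4+N^2M+\Psi\sqrt{T\log M}\big).$$
Because $NM\le T^{1/3}$, the first two terms are at most $C\sqrt{NMT}\le C\Psi\sqrt T$. Proposition 3 gives $\Psi\sqrt T\le5T\Phi_T$, which proves the statement.

*Statement 2.* Fix an instance. From here on, thresholds for "large $k$" and all $o(\cdot)$ and $O(\cdot)$ terms are deterministic but may depend on the instance. For large $k$, the event $\mathcal E_k$ says that the lists are exactly the sets of optimal actions. By (15), Step 4 therefore has bounded total expected regret.

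Call a block *clean* if its incoming lists are exactly the optimal sets and all empirical laws used in Steps 1 and 2, including those of the pairs $(i,\hat a_i)$, are within $\eta$ of the truth. By (11) and (14), a large block $k$ fails to be clean with probability at most $CNM e^{-2k^{1/4}}$.

Consider a clean block with $k$ large. Every $\hat a_i$ is optimal. An optimal pair has $\kappa_{ia}=0$, as the choice $Q=H=F_{ia}$ shows. For a suboptimal pair,
$$\kappa_{ia}\ge\mathcal K(F_{ia},3\eta,\mu_i^*-4\eta)\longrightarrow K_{ia}>0\qquad(k\to\infty).$$
To justify the limit, note that the infima are at most $K_{ia}$. Along any sequence of near-minimizers, $Q\to F_{ia}$. By weak compactness, a subsequence of the $H$ converges to a member of $\mathcal F$ with mean at least $\mu_i^*$. Joint lower semicontinuity of KL gives the reverse inequality.

Thus the suspect pairs are exactly the suboptimal pairs, and the triangle inequality shows that all of them are flagged. Moreover, $n_{ia}\le\ell(1/K_{ia}+\varepsilon_k)$ for some deterministic $\varepsilon_k\to0$.

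Program (13) separates across actions. Fix an optimizer $w^*$ of (1) for action $a$. For large $k$, the column $w_{ja}=\ell(w_j^*+\varepsilon_k)$ is feasible in (13). On suspect pairs, $\hat\Delta_{ja}=(1+o(1))\Delta_{ja}$. Hence the plays of $a$ in Step 2 cost at most $(c_a^*+o(1))\ell+N$. Those in Step 1 cost at most $Nn=o(\ell)$.

If blocks $\lceil\sqrt k\rceil,\dots,k$ are all clean, Step 3 plays only optimal actions. The probability that one of them is not clean decays faster than any power of $k$. Since Steps 1–3 cost at most $CNMk^3$, these exceptions have bounded total expected cost. Therefore
$$R_{F,a}(T)\le\sum_{k\le\bar k}(c_a^*+o(1))(2k+1)+O(1)\le(c_a^*+o(1))\log T.$$
In particular, the policy is uniformly good. Proposition 1 supplies the matching lower bound.

*Statement 3.* Suppose every user in $\mathcal U_a$ has a neighbor outside $\mathcal U_a$, and consider a large clean block. No user in $\mathcal U_a$ plays $a$ in Step 1. In (13), setting $w_{ja}=k\ell$ outside $\mathcal U_a$ and zero inside is feasible at zero cost. Since $\hat\Delta_{ja}>0$ on $\mathcal U_a$, every optimal column vanishes there. Thus only finitely many early blocks and the exceptional events above contribute to $R_{F,a}$. ∎

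## V. Case Studies

**Case Study 1: Hubs.** Let $h$ users, with $1\le h\le N/2$, be adjacent to everyone, and let there be no other edges. Then
$$T\Phi_T\asymp\min\Big\{NT,\ \ N\sqrt{MT},\ \ N\sqrt{MT/h}+M^{1/3}(NT)^{2/3}\Big\}.$$

For the upper bound, use three choices in (3): $x=0$, $x=p$, and a total mass $u\le h$ spread evenly over hubs and actions. They give at most $N$, $N\sqrt{M/T}$ and $u+N\sqrt{M/(Tu)}$, respectively.

For the lower bound, take $p_{ia}=1/M$ on non-hubs and zero on hubs. If $x$ places total mass $u$ on the hubs, each non-hub has $\sum_ay_{ia}(x)\le1+u$. By Jensen's inequality, the objective in (3) is at least
$$u+\frac{N}{2\sqrt3}\min\Big\{1,\sqrt{M/T},\sqrt{M/(Tu)}\Big\}.$$
Minimizing over $u\le h$ in both bounds proves the formula.

All these networks have domination number one, so the network factor in [1] does not distinguish them. Yet the star, $h=1$, has the same worst-case order as a network without edges. For $h=N/2$ and fixed $M$, the minimax regret is of order $(NT)^{2/3}$ throughout $1\le T\le N^2$.

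**Case Study 2: Linear growth in the number of actions.** Split $N=n^2$ users into $n$ groups of size $n$, and join every two users in different groups. Then
$$\Psi\asymp\min\{M\sqrt N,\ \sqrt M\,N^{3/4}\}.$$

For $M\le n$, assigning each action to its own group gives value $Mn$. For $M>n$, letting each group play uniformly on its own $\lfloor M/n\rfloor$ actions gives at least $\sqrt{Mn^3/2}$.

The upper bounds follow from Proposition 4, because $\alpha=n$ and $\psi\le2n$. Indeed, a set $S$ of size at most $2n$ contributes at most $2n$. In a larger set, $|\mathcal N_i\cap S|\ge|S|/2$, so the contribution is at most $\sqrt{2N}$.

Thus $\Psi$ grows linearly in $M$ up to $M=\sqrt N$. For fixed $M$, the long-horizon minimax regret is of order $\sqrt{NT}$, which is a factor $N^{1/4}$ below $\sqrt{\alpha NT}$. In contrast, $n$ disjoint cliques of size $n$ have the same $N$ and $\alpha$, but $\Psi=\sqrt M N^{3/4}$ by Proposition 4. Adding one user adjacent to everyone gives both networks domination number one and preserves the orders of $\psi$, so the separation for fixed $M$ remains.

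**Case Study 3: Both ends of (2) occur.** Without edges, $\Psi=N\sqrt M$. Running MOSS, whose regret is $O(\sqrt{MT})$ [22], for each user shows that $R^*(T)\asymp T\Phi_T$ at long horizons.

On the complete graph, $\Psi=\sqrt{NM}$. Let $M\ge16$ and $N\ge M^2$. Give each user an independent uniformly random best action $\theta_i$ with Bernoulli mean $\frac12+\delta$, where $\delta^2=M\log M/(32NT)$. Let all other means be $\frac12$.

The numbers of users preferring each action have means $N/M$ and variances summing to at most $N$. Their expected maximum is therefore at most $N/M+\sqrt N\le2N/M$. Comparing with the instance in which all means equal $\frac12$, the mutual information between $\theta$ and the history is at most
$$4\delta^2\,\mathbb E\sum_iS_{i\theta_i}\le\frac{8\delta^2N^2T}M=\frac N4\log M.$$
Since the $\theta_i$ are independent, this also bounds the sum of their individual mutual informations. By Fano's inequality, the expected fraction of users playing a suboptimal action in any round is at least $1-\frac14-\log2/\log M\ge\frac12$. Hence
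$$R^*(T)\ge NT\delta/2=\sqrt{NMT\log M/128}.$$
On these networks the upper bound in (2) is tight, and Algorithm 2 is minimax optimal up to a universal constant.

## VI. Conclusion and Future Work

We gave an adaptive, network-aware policy for the model of [1] that attains the exact logarithmic constant for every action. For any fixed number of actions, the same policy is minimax optimal up to a constant, uniformly over networks and horizons. Two questions remain open.

*The dependence on $M$:* Our general bounds leave a factor $\sqrt{\log M}$. Case Study 3 shows that closing it requires a finer network parameter than $\Phi_T$.

*Moderate horizons:* We have not optimized the constants, and screening becomes effective only at very long horizons. A useful next step would be a policy with both guarantees and small, explicit lower-order terms in its logarithmic bound.

## References

[1] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff, "Multi-armed bandits in the presence of side observations in social networks," in *IEEE CDC*, 2013.

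[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[4] S. Buccapatnam, F. Liu, A. Eryilmaz, and N. B. Shroff, "Reward maximization under uncertainty: Leveraging side-observations on networks," *JMLR*, vol. 18, 2018.

[5] R. Combes, S. Magureanu, and A. Proutiere, "Minimal exploration in structured stochastic bandits," in *NIPS*, 2017.

[6] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," arXiv:2206.02326.

[7] R. Singh, F. Liu, X. Liu, and N. Shroff, "Contextual bandits with side-observations," arXiv:2006.03951.

[8] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," in *NIPS*, 2011.

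[9] T. Kocák and A. Carpentier, "Online learning with feedback graphs: The true shape of regret," in *ICML*, 2023.

[10] Y. Wu, A. György, and C. Szepesvári, "Online learning with Gaussian payoffs and side observations," in *NIPS*, 2015.

[11] T. V. Marinov, M. Mohri, and J. Zimmert, "Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality," in *NeurIPS*, 2022.

[12] P. Ménard and A. Garivier, "A minimax and asymptotically optimal algorithm for stochastic bandits," in *ALT*, 2017.

[13] A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz, "KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints," *JMLR*, vol. 23, 2022.

[14] Y. Wen, "Adversarial combinatorial semi-bandits with graph feedback," in *ICML*, 2025.

[15] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits," in *AISTATS*, 2021.

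[16] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," in *ICML*, 2014.

[17] A. Gupta, T. Koren, and K. Talwar, "Better algorithms for stochastic bandits with adversarial corruptions," in *COLT*, 2019.

[18] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *AISTATS*, 2017.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[20] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[21] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[22] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.
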